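\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\beginofnote{\indent {\it Note: }}
\def\beginofproof{\indent {\it Proof: }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Hf}{{\bf H}^{(4)}}

\begin{document}

\title{Results on the Complexity of Verifying Optimal Stopping and
Dead-End Set Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parity-check matrix of a binary linear code has an optimal
dead-end set enumerator if iterative decoding corrects every
correctable erasure pattern. It has an optimal stopping set
enumerator if iterative decoding recovers every recoverable bit. We
ask whether these properties can be verified efficiently, and show
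that both are coNP-complete, even for rows of weight at most four.
The second remains hard on matrices known to have the first. Unless
${\rm P}={\rm NP}$, the least number of rows giving the optimal
stopping set enumerator of a code of length $n$ cannot be
approximated in polynomial time within $2^{n^{1-\delta}}$, for any
fixed $0<\delta<1$. Further, optimality of the stopping set
enumerator of a code of dimension $k$ can be tested in time
$2^{k^2}$ times a polynomial, and under the exponential time
hypothesis the exponent cannot be lowered to $o(k^2)$.
\end{abstract}

\section{Introduction} \label{intro}

\IEEEPARstart{O}{n} the binary erasure channel, an iterative
decoder fails because of stopping sets \cite{DPTRU}, and many of
these can be removed by adding redundant rows to the parity-check
matrix. Schwartz and Vardy \cite{SV} and Hollmann and Tolhuizen
\cite{HT} bounded the number of rows that this takes. Weber and
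Abdel-Ghaffar \cite{WA} distinguished two senses in which the
resulting matrix may be optimal. With an optimal dead-end set
enumerator, the decoder retrieves the codeword whenever an
exhaustive decoder does. With an optimal stopping set enumerator, it
retrieves every single bit that an exhaustive decoder does. Later
work has given further bounds on the number of rows \cite{HS,YSBK}
and on their weights \cite{Z1}.

In this paper, we ask whether an optimal matrix can be recognized.
The stopping distance is known to be hard to compute and to
approximate \cite{KS,MM}, and the enumeration of minimal stopping
sets is studied in \cite{Z2}. These results do not answer our
question. A reduction must turn every unsatisfiable formula into a
matrix that is optimal on {\em all} erasure patterns, and must do so
with polynomially many rows. For the stopping set enumerator this
leaves little freedom. B\'erczi, Boros, and Makino \cite{BBM} showed
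that the required rows are dictated by the code: they are the
chordless circuits of its matroid. There are even reasons to expect
an efficient test. The circuits of a matroid can be listed in
incremental polynomial time \cite{KBEGM}, and the chordless cycles
of a graph in polynomial time per cycle \cite{US}.

We show that both kinds of optimality are nevertheless coNP-complete
for rows of weight at most four. Our main result,
Theorem~\ref{main}, concerns the stopping set enumerator. It holds
for codes obtained from the cut code of a graph by adding a single
generator, and for matrices whose dead-end set enumerator is known
to be optimal. It also exhibits a gap: it is NP-hard to tell whether
$n^3$ rows of weight at most four suffice or $2^{n^{1-\delta}}$ rows
are needed. To our knowledge, neither verification problem has been
classified before.

Let $\cal C$ be a binary linear $[n,k]$ code, given as the null
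space of an $r\times n$ matrix $\bf H$. We identify a binary word
with its support, and refer to the words of ${\cal C}^\perp$ as {\em
checks}. A set of positions is a {\em stopping set} for $\bf H$ if
no row meets it in exactly one position. The iterative decoder looks
for a row with exactly one erased position, solves for that
position, and repeats. It ends at the largest stopping set inside
the erasure set. Following \cite{WA}, a set is a {\em dead-end set}
if it contains a non-empty stopping set, and is {\em incorrigible}
if it contains a non-zero codeword. These are the erasure sets on
which the iterative and the exhaustive decoder fail, respectively.

Section~\ref{definition} describes both kinds of optimality in terms
of a generator matrix and recalls the result we need from
\cite{BBM}. Sections~\ref{sec ds} and \ref{sec ss} treat dead-end
sets and stopping sets, and Section~\ref{Conc} concludes the paper.

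\section{Definitions and Preliminaries} \label{definition}

Let $S(x)$, $D(x)$, and $I(x)$ be the polynomials that count
stopping sets, dead-end sets, and incorrigible sets by size. Let
${\bf H}^\star$ have all checks as rows, and let $S^\star(x)$ be its
stopping set enumerator. Every incorrigible set is a dead-end set,
and every stopping set for ${\bf H}^\star$ is one for $\bf H$. Hence
the two optimality conditions,
\begin{equation} \label{two}
D(x)=I(x) \quad\mbox{and}\quad S(x)=S^\star(x),
\end{equation}
each say that two families of sets coincide. We consider the
problems of deciding them, with $\bf H$ as the input.

Fix a matrix whose rows span $\cal C$. By the {\em column} of a
position we always mean its column in this matrix. A check is then a
set of positions whose columns add up to zero. The code is {\em
projective} if its columns are non-zero and distinct. For a set $X$
of positions, let $\cl(X)$ consist of the positions whose columns
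lie in the span of the columns of $X$. Let $\dec(X)$ consist of the
positions known when the iterative decoder stops, if it starts with
$X$ known. Both operators are monotone and idempotent, and
$X\subseteq\dec(X)\subseteq\cl(X)$. Their fixed sets are the
complements of the stopping sets for ${\bf H}^\star$ and for $\bf
H$, respectively. Thus,
\begin{itemize}
\item $S(x)=S^\star(x)$ if and only if $\dec(X)=\cl(X)$ for all $X$;
\item $D(x)=I(x)$ if and only if $\dec(X)=\cl(X)$ for all $X$ with
$|\cl(X)|=n$.
\end{itemize}
Both operators can be computed in polynomial time, so both problems
in (\ref{two}) belong to coNP.

A non-zero check is {\em minimal} if it contains no other non-zero
check. A {\em hole} is a minimal check $Z$ with $\cl(Z)=Z$. In
matroid language, it is a chordless circuit. The next lemma is due
to B\'erczi, Boros, and Makino \cite{BBM}, who work with Horn
functions. We include a proof in the present terms.

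\begin{lemma} \label{holes}
A parity-check matrix of a projective code has $S(x)=S^\star(x)$ if
and only if every hole is one of its rows.
\end{lemma}

\beginofproof
Let $Z$ be a hole, $j\in Z$, and $X=Z\setminus\{j\}$, so that
$\cl(X)=Z$. If a check has exactly one position outside $X$, then
this position lies in $\cl(X)$. The check is therefore contained in
$Z$ and equals $Z$. So $\dec(X)=\cl(X)$ requires $Z$ to be a row.

Conversely, let all holes be rows, and suppose that $\cal S$ is a
stopping set for $\bf H$ but not for ${\bf H}^\star$. Take a check
$Z$ of least weight with $|Z\cap{\cal S}|=1$. It is minimal, since
otherwise it splits into two disjoint non-zero checks. It is not a
row, so there is a position $j\in\cl(Z)\setminus Z$. Hence $Z$ has a
partition $Z_1,Z_2$ such that $Z_1\cup\{j\}$ and $Z_2\cup\{j\}$ are
checks. By projectivity $|Z_1|,|Z_2|\ge 2$, so both checks are
lighter than $Z$. Say $Z_1$ meets $\cal S$. If $j\notin{\cal S}$,
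the first check meets $\cal S$ exactly once, and otherwise the
second does. This is a contradiction.
\endofproof

Let $\Hf$ denote the matrix of all non-zero checks of weight at most
four. For a projective code it has at most $n^3$ rows, since any
position of a check is determined by the others.

\begin{example} \label{Ex1}
The holes of the $[8,4,4]$ Reed-Muller code are its fourteen checks
of weight four. So $\Hf$ is its smallest matrix with
$S(x)=S^\star(x)$, as observed in \cite{WA}.
\end{example}

\begin{example} \label{Ex2}
The {\em cut code} of a graph is spanned by the rows of its
vertex-edge incidence matrix. For a simple graph, the holes are the
chordless cycles. Since these can be listed efficiently \cite{US},
and we may stop at the first one that is not a row,
$S(x)=S^\star(x)$ can be tested in polynomial time for the cut code
of a given simple graph.

Consider a wheel with at least four spokes, with its triangles as
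rows. From any spanning tree, the decoder recovers the spokes one
after another and then the rim. So $D(x)=I(x)$. However, the rim is
a hole, so $S(x)\ne S^\star(x)$.
\end{example}

In the sequel, $\Phi$ is a formula in conjunctive normal form with
$m\ge 1$ clauses, each having three literals. Deciding whether
$\Phi$ is unsatisfiable is coNP-complete. By the sparsification
lemma \cite{IPZ}, the {\em exponential time hypothesis} (ETH) is
equivalent to the statement that, for some $\gamma>0$, this cannot
be decided in time $O(2^{\gamma m})$.

\section{Dead-End Set Results} \label{sec ds}

In this section, we consider direct sums of repetition codes. They
belong to the minimum stopping codes characterized in \cite{WA}. For
such a code, $\cl(X)$ is the union of the repetition blocks that
meet $X$. Hence $S(x)=S^\star(x)$ can be tested by running the
decoder on the $n$ sets $X$ of size one. The weaker condition
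$D(x)=I(x)$ turns out to be hard.

\begin{theorem} \label{dead}
Deciding whether a parity-check matrix has $D(x)=I(x)$ is
coNP-complete. This holds even if all rows have weight at most four
and the code is a direct sum of repetition codes.
\end{theorem}

\beginofproof
Let $\lambda_{j,1},\lambda_{j,2},\lambda_{j,3}$ be the literals of
clause $j$ of $\Phi$. For each literal $\lambda$ of each variable,
take two positions $\lambda$ and $\lambda'$. The four positions of a
variable form a block. One further block consists of positions $a$
and $b$, together with $c_{j,h},c'_{j,h},c''_{j,h}$ for $1\le j\le
m$ and $h=1,2$. Put $c_{j,0}=a$ and $c_{j,3}=b$. The rows are
\begin{enumerate}
\item $\{\lambda,\lambda'\}$ for each literal, and
$\{c_{j,h},c'_{j,h}\}$, $\{c_{j,h},c''_{j,h}\}$ for $h=1,2$;
\item $\{c_{j,h},c'_{j,h},c''_{j,h},a\}$ for $h=1,2$;
\item $\{c_{j,h-1},c_{j,h},\lambda_{j,h},\lambda'_{j,h}\}$ for
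$h=1,2,3$;
\item $\{v,\bar v,a,b\}$ for each variable $v$.
\end{enumerate}
Taken in this order, they force a codeword to be constant on each
block. Each row meets each block in an even number of positions, so
the code is the direct sum of the repetition codes on the blocks.

Suppose that $\Phi$ is unsatisfiable and that the erasure set is not
incorrigible. Then every block has a known position. By the rows of
type 1, the decoder knows both positions of some literal of each
variable. Choose one such literal per variable and declare it false.
Some clause $j$ then has three false literals. The rows of types 1
and 2 give $a$ or $b$, and the rows of type 3 of clause $j$ give the
other. Now types 4 and 1 complete the blocks of the variables, and
types 3 and 1 complete the last block. Hence $D(x)=I(x)$.

Suppose next that $\Phi$ has a satisfying assignment, and let
$\lambda_{j,h_j}$ be the first true literal of clause $j$. Let $\cal
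S$ consist of $b$, both positions of every true literal, and
$c_{j,h},c'_{j,h},c''_{j,h}$ for $h_j\le h\le 2$. A row of type 1
meets $\cal S$ in zero or two positions, a row of type 2 in zero or
three, and a row of type 4 in two. A row of type 3 misses $\cal S$
if $h<h_j$, and meets it at least twice otherwise. So $\cal S$ is a
non-empty stopping set. It contains no whole block, and hence
$D(x)\ne I(x)$.
\endofproof

\section{Stopping Set Results} \label{sec ss}

The proof of Theorem~\ref{dead} hides the formula in the choice of
the rows. By Lemma~\ref{holes}, we must now hide it in the code. We
construct a projective code that has a hole of weight greater than
four if and only if $\Phi$ is satisfiable.

The first step is a variant of the reduction to paths with forbidden
pairs by Gabow, Maheshwari, and Osterweil \cite{GMO}. Two distinct
occurrences of literals in $\Phi$ {\em conflict} if they are
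complementary or belong to the same clause. Fix an integer $L\ge 2$,
and build a multigraph $G$ whose edges are partitioned into {\em
groups} of size one or two.
\begin{itemize}
\item Take vertices $z_0,\ldots,z_m$. For each occurrence in clause
$j$, join $z_{j-1}$ to $z_j$ by a path with new interior vertices
and with one edge for each conflict of this occurrence. The two
edges that belong to the same conflict form a group. Let $K$ be the
set of vertices introduced so far.
\item Put $y_0=z_m$ and $y_L=z_0$, and take a set
$Y=\{y_1,\ldots,y_{L-1}\}$ of new vertices. For $1\le i\le L$, join
$y_{i-1}$ to $y_i$ by two parallel edges, each forming a group by
itself.
\end{itemize}
The vertex set of $G$ is $U=K\cup Y$. A cycle of $G$ is {\em
admissible} if it has at least three edges, no two of them in the
same group.

\begin{lemma} \label{adm}
If $\Phi$ is unsatisfiable, then $G$ has no admissible cycle.
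Otherwise it has at least $2^L$, each of length at least $L$.
\end{lemma}

\beginofproof
The graph is a ring of $m+L$ pieces, one for each clause and one for
each pair of parallel edges. A cycle inside one piece either has
length two or consists of the paths of two conflicting occurrences,
so it is not admissible. Any other cycle selects one occurrence from
each clause and one edge from each of the $L$ parallel pairs. It is
admissible if and only if no two selected occurrences are
complementary.
\endofproof

Next, we turn $G$ into a multigraph $\Gamma$ with edge labels in
$\F$. Its vertex set is $U\cup T$, where $T$ has one new vertex for
each group. There are two kinds of edges.
\begin{itemize}
\item {\em Arms.} If $t\in T$ belongs to a group $\{ab\}$, there are
edges $ta,tb$ with label $0$. If it belongs to a group $\{ab,cd\}$,
there are edges $ta,tb$ with label $0$ and $tc,td$ with label $1$.
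In the latter case $a,b,c,d\in K$.
\item {\em Fillers.} Any two distinct vertices of $U$, at least one
of which is in $K$, are joined by one edge with label $1$.
\end{itemize}
Thus the edges of $G$ correspond to the pairs of equally labeled
arms at a vertex of $T$. Replacing each edge of an admissible cycle
by its two arms gives a cycle of $\Gamma$, which we call its {\em
image}.

Let $\bf w$ and ${\bf e}_v$, $v\in U\cup T$, be linearly independent
binary vectors. The code ${\cal C}_{\Phi,L}$ has one position for
each edge of $\Gamma$, where an edge $uv$ with label $\alpha$ has
column
\begin{equation}
{\bf e}_u+{\bf e}_v+\alpha{\bf w}.
\end{equation}
It has one more position $\omega$, with column $\bf w$. This is the
standard lift construction for labeled graphs \cite{Za}. The code is
projective. If $\omega$ is viewed as a loop, it is spanned by the
cut code of $\Gamma$ and one further word. A cycle of $\Gamma$,
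possibly of length two, is {\em balanced} if its labels add up to
zero. A balanced cycle is a check, and so is an unbalanced cycle
together with $\omega$.

The idea is as follows. A cycle visits each vertex of $T$ at most
once. If it were not allowed to change labels there, it could use at
most one edge of each group, as in Szeider's work on forbidden
transitions \cite{Sz}. The fillers enforce this rule for holes,
because a change of labels makes a filler into a chord. The main
point is that the fillers create no long holes of their own.

\begin{lemma} \label{long}
The holes of ${\cal C}_{\Phi,L}$ of weight at least five are
precisely the images of the admissible cycles of $G$.
\end{lemma}

\beginofproof
For a balanced cycle $Q$, there is a function $\pi$ from its
vertices to $\F$ such that each edge $uv$ of $Q$ has label
$\pi(u)+\pi(v)$. The span of the columns of $Q$ consists of the sums
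of an even number of the vectors ${\bf e}_v+\pi(v){\bf w}$. Hence
$\cl(Q)$ consists of the edges $uv$ of $\Gamma$ that have both ends
on $Q$ and label $\pi(u)+\pi(v)$.

If $Q$ is the image of an admissible cycle, then it is balanced and
$\pi$ is constant on its vertices in $U$. So $\cl(Q)$ contains no
filler. At a vertex of $T$ on $Q$, the unused arms have the wrong
label. Hence $Q$ is a hole, and its weight is at least six.

Conversely, let $Z$ be a hole of weight at least five. Its edges
form a non-empty subgraph with even degrees, so they include a cycle
$Q$.

Suppose first that $Q$ is unbalanced. Then $\omega\in\cl(Z)=Z$, so
$Z=Q\cup\{\omega\}$ and $|Q|\ge 4$. Every edge of $\Gamma$ with both
ends on $Q$ lies in $\cl(Z)$, and is thus an edge of $Q$. As $Q$ has
an edge with label $1$, it has a vertex $u\in K$. Let $a,b$ be the
neighbors of $u$ on $Q$. Since $u$ is joined to every other vertex
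of $U$, the remaining vertices of $Q$ lie in $T$. No two vertices of
$T$ are adjacent, so there is just one, say $t$, and $a,b\in U$.
There is no filler $ab$, so $a,b\in Y$. But then $ta,tb$ have label
$0$ and $ua,ub$ have label $1$, and $Q$ is balanced, a
contradiction.

So $Q$ is balanced and $Z=Q$. From $\cl(Q)=Q$ we obtain two facts.
\begin{itemize}
\item[(A)] A filler that joins two vertices of $Q$ with different
values of $\pi$ is an edge of $Q$.
\item[(B)] If $t\in T$ is on $Q$, then its two neighbors on $Q$ have
the same value of $\pi$.
\end{itemize}
Indeed, if (B) fails, then the two arms have different labels, so
both neighbors lie in $K$, and by (A) the cycle $Q$ is a triangle.

We claim that $Q$ has no filler. Otherwise, let $u\in K$ be an end
of a filler of $Q$, and normalize $\pi(u)=0$. Call a vertex of $U$
on $Q$ {\em odd} if $\pi$ equals $1$ there. By (A), every odd vertex
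is a neighbor of $u$ on $Q$, so there are one or two of them.

Suppose there are two, $v$ and $v'$, and let $p$ and $p'$ be their
respective other neighbors on $Q$. As $|Q|\ge 5$, the vertices
$u,v,v',p,p'$ are distinct. If $p\in T$, then by (B) its other
neighbor is $v'$, giving $p=p'$. So $p\in U$, likewise $p'\in U$,
and $\pi(p)=\pi(p')=0$. The edge $vp$ is a filler, so $v\in K$ or
$p\in K$. By (A), $vp'$ or $pv'$ is then an edge of $Q$. This is
impossible, since it gives $v$ or $v'$ a third neighbor on $Q$.

Suppose there is just one odd vertex $v$. By (B), its other neighbor
$u'$ lies in $U$. Deleting $v$ from $Q$ leaves a path without
fillers, which by (B) corresponds to a path $P$ of $G$ from $u$ to
$u'$. As $|Q|\ge 5$, the path $P$ has an interior vertex. By (A), no
filler joins $v$ to an interior vertex of $P$. Hence $v$ and all
these interior vertices lie in $Y$. Since $vu'$ is a filler, $u'\in
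K$. But a path of $G$ between two distinct vertices of $K$, with a
non-empty interior contained in $Y$, passes through all of $Y$. Thus
$v$ lies on $P$, a contradiction.

This proves the claim. So $Q$ alternates between $U$ and $T$, and by
(B) it uses two equally labeled arms at each of its vertices in $T$.
These vertices are distinct and there are at least three of them.
Hence $Q$ is the image of an admissible cycle.
\endofproof

Like the rim in Example~\ref{Ex2}, the long holes are not needed for
retrieving whole codewords.

\begin{lemma} \label{block}
For every $\Phi$ and $L$, the matrix $\Hf$ is a parity-check matrix
of ${\cal C}_{\Phi,L}$ with $D(x)=I(x)$.
\end{lemma}

\beginofproof
Start the decoder from a set $X$ with $|\cl(X)|=n$, and call a
position known if it lies in $\dec(X)$. We show that all positions
are known. For $|X|=k$, this also shows that $\Hf$ has rank $n-k$.

The graph $\Gamma$ is connected, so the known columns span $\bf w$
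and all vectors ${\bf e}_u+{\bf e}_v$. Hence the known edges connect
all vertices, and if $\omega$ is unknown, they include an unbalanced
cycle. Call an edge of $G$ a {\em link} if both its arms are known.
If two known arms $ta,tc$ have different labels, then a check of
weight three gives the filler $ac$, or gives $\omega$ if $a=c$. It
follows that links and known fillers connect $U$. Moreover, if
$\omega$ is unknown, they contain a closed walk with an odd number
of fillers.

Suppose that $\omega$ is unknown, and take a shortest such walk. It
is a cycle. In neither direction can it contain
\begin{itemize}
\item[(i)] a filler $ab$ with $a\in K$, followed by a link $bc$, or
\item[(ii)] three consecutive fillers leading from a vertex $a\in K$
to a vertex $c$.
\end{itemize}
Indeed, in both cases a check of weight four gives $\omega$ if
$c=a$, and otherwise gives the filler $ac$, which shortens the walk.
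If the cycle has no links, then (ii) occurs. Otherwise it has a run
$v_0v_1\cdots v_j$ of fillers, with $j$ odd and with a link at each
end. By (i), $v_1\notin K$, so $v_0\in K$. Then (i) occurs if $j=1$,
and (ii) occurs if $j\ge 3$. Hence $\omega$ is known.

Now let $u\in K$, and let $u,v_1,v_2,\ldots$ be a path of links and
known fillers. The filler $uv_1$ is either on the path or is
obtained from a link and $\omega$. Suppose the filler $uv_i$ is
known. Then the filler $uv_{i+1}$ is obtained from it and the two
arms of the link $v_iv_{i+1}$, or from it, the filler $v_iv_{i+1}$,
and $\omega$. So all fillers are known.

Finally, every $t\in T$ has a known arm $ta$. The arm $tb$ with the
same label is obtained from the check $\{ta,tb,ua,ub\}$, where $u\in
K\setminus\{a,b\}$. An arm $tc$ with the other label is obtained
from $\{ta,tc,ac\}$, or from $\{ta,tc,\omega\}$ if $a=c$.
\endofproof

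\begin{theorem} \label{main}
Deciding whether a parity-check matrix has $S(x)=S^\star(x)$ is
coNP-complete, even if all rows have weight at most four.

Moreover, fix $0<\delta<1$. Consider projective codes that are
spanned by the cut code of a multigraph and one further word, and
for which $\Hf$ is a parity-check matrix with $D(x)=I(x)$. For such
a code of length $n$, it is NP-hard to distinguish the following
cases:
\begin{itemize}
\item[(a)] $\Hf$, which has at most $n^3$ rows, has
$S(x)=S^\star(x)$;
\item[(b)] every parity-check matrix with $S(x)=S^\star(x)$ has at
least $2^{n^{1-\delta}}$ rows of weight at least $n^{1-\delta}$.
\end{itemize}
\end{theorem}

\beginofproof
Fix an integer $c\ge 2/\delta$ and put $L=m^c$. There are $O(m^2)$
conflicts, so $|K|=O(m^2)$ and ${\cal C}_{\Phi,L}$ has length
$n=O(m^{c+2})$. Since $(c+2)(1-\delta)<c$, we have $L\ge
n^{1-\delta}$ for large $m$, and we may make $m$ large by repeating
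clauses. The code and $\Hf$ can be constructed in polynomial time,
and by Lemma~\ref{block} they are of the stated kind.

If $\Phi$ is unsatisfiable, then by Lemmas~\ref{adm} and \ref{long}
all holes have weight at most four. Otherwise there are at least
$2^L$ holes of weight at least $2L$. By Lemma~\ref{holes}, these are
cases (a) and (b). In case (b), $\Hf$ has $S(x)\ne S^\star(x)$,
which gives the first statement.
\endofproof

Let $\rho^\star({\cal C})$ be the least number of rows in a
parity-check matrix of $\cal C$ with $S(x)=S^\star(x)$. It lies
between $n-k$ and $2^{n-k}$.

\begin{corollary} \label{cor}
Let codes be given by generator matrices, fix $0<\delta<1$, and
assume ${\rm P}\ne{\rm NP}$. Then no polynomial-time algorithm
approximates $\rho^\star({\cal C})$ within a factor
$2^{n^{1-\delta}}$. Also, no algorithm constructs a parity-check
matrix with $S(x)=S^\star(x)$ in time polynomial in $n$ and
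$\rho^\star({\cal C})$.
\end{corollary}

\beginofproof
The first statement follows from Theorem~\ref{main} with $\delta/2$
in place of $\delta$. An algorithm as in the second statement would
halt within a fixed polynomial number of steps in case (a). For
large $n$ it cannot do so in case (b), where its output is too long.
\endofproof

\beginofnote
By Lemma~\ref{holes}, it follows that the chordless circuits of a
binary matroid cannot be listed in time polynomial in the sizes of
the input and the output, unless ${\rm P}={\rm NP}$. This contrasts
with \cite{KBEGM} and \cite{US}. It is also coNP-hard to decide
whether $\dec$ is the closure operator of any matroid, i.e., to
recognize the matroid Horn functions of \cite{BBM}. Indeed, a
matroid is determined by its spanning sets, so for the matrices in
Lemma~\ref{block} this happens only if $\dec=\cl$.

In the remainder of this section, we consider codes of small
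dimension or redundancy. The condition $S(x)=S^\star(x)$ can be
tested in time $2^{n-k}$ times a polynomial, by verifying that
$j\in\dec(Z\setminus\{j\})$ for every check $Z$ and every $j\in Z$.
One might hope for a similar test in time $2^{O(k)}$, which is the
cost of exhaustive decoding. We show that, under ETH, the exponent
must be quadratic in $k$. The next lemma uses a harmonious coloring
\cite{LM}, a device applied to lower bounds of this form in
\cite{ALSZ}.

\begin{lemma} \label{sym}
From $\Phi$ one can compute, in time $2^{O(\sqrt m)}$, an integer
$\ell\ge 4$ with $\ell=O(\sqrt m)$ and sets $P_i\subseteq\{{\bf
y}\in\F^\ell:y_i=0\}$, $1\le i\le\ell$, with the following property.
The formula $\Phi$ is satisfiable if and only if some symmetric
$\ell\times\ell$ matrix has its $i$th row in $P_i$ for all $i$.
\end{lemma}

\beginofproof
Form a graph with a vertex for each clause and for each occurrence
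of a literal. Join each clause to its three occurrences, and join
the occurrences of each variable by a path. This graph has $4m$
vertices and degrees at most three. Assign bits to its edges. An
occurrence is satisfied if its edges carry equal bits. A clause is
satisfied if its three bits, read as values of the variables, make
it true. Then $\Phi$ is satisfiable if and only if all vertices can
be satisfied together.

Put $q=\lceil\sqrt{4m}\,\rceil$ and $\ell=10q+10$. Color the
vertices one by one with $\ell$ colors, subject to three rules:
vertices at distance one or two get different colors, no color is
used more than $q$ times, and no two edges get the same pair of
colors. For the next vertex, these rules exclude at most $9$, $q$,
and $9q$ colors, respectively. So the coloring can be completed.

Let $P_i$ consist of the vectors $\bf y$ with the following two
properties. First, $y_j=0$ whenever no edge has colors $i$ and $j$.
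Second, putting the bit $y_j$ on the edge with colors $i$ and $j$,
for each such edge, satisfies all vertices of color $i$. Symmetry of
the matrix says that the two ends of every edge agree on its bit.
\endofproof

\begin{theorem} \label{dim}
For an $r\times n$ parity-check matrix of a code of dimension $k$,
the condition $S(x)=S^\star(x)$ can be decided in time
$2^{k^2}(n+r)^{O(1)}$. Under ETH, it cannot be decided in time
$2^{o(k^2)}(n+r)^{O(1)}$, even if all rows have weight at most four.
\end{theorem}

\beginofproof
Choose one representative position for each distinct non-zero
column. Test $\dec(X)=\cl(X)$ for all sets $X$ of size at most one,
and for the at most $2^{k^2}$ sets of at most $k$ representatives.
Suppose all tests succeed, and let $X$ be arbitrary. Then $\dec(X)$
contains the representatives of the non-zero columns of $X$. These
include a tested set $X'$ with $\cl(X')=\cl(X)$, so
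$\dec(X)\supseteq\dec(X')=\cl(X)$. This proves the first statement.

For the second, take $\ell$ and $P_i$ from Lemma~\ref{sym}. Let
${\bf e}_1,\ldots,{\bf e}_\ell$ be the unit vectors and $\bf 1$ the
all-one vector in $\F^\ell$. Consider the projective code whose
columns are the non-zero pairs $({\bf u},{\bf
y})\in\F^\ell\times\F^\ell$ satisfying at least one of
\begin{itemize}
\item ${\bf u}\cdot{\bf y}=1$;
\item ${\bf u}={\bf 0}$ or ${\bf u}={\bf 1}$;
\item ${\bf u}={\bf e}_i$ and ${\bf y}\in P_i$, for some $i$.
\end{itemize}
Call $\bf u$ the {\em head} of the column. Every vector occurs as a
head.

The columns $({\bf 0},{\bf e}_i)$ and $({\bf e}_i,{\bf e}_i)$ form a
basis, so $k=2\ell$ and $n<2^{2\ell}$. Start the decoder for $\Hf$
from this basis. Checks of weight three give all columns with head
$\bf 0$. After that, one known column gives all columns with the
same head. Two known columns with distinct non-zero heads ${\bf
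u},{\bf u}'$ give those with head ${\bf u}+{\bf u}'$, by checks of
weight at most four. So all positions are recovered, and $\Hf$ is a
parity-check matrix of the code.

We claim that there is a hole of weight at least five if and only if
$\Phi$ is satisfiable. Let $\bf M$ be a symmetric matrix as in
Lemma~\ref{sym}. Its diagonal is zero, so ${\bf u}\cdot{\bf y}$
vanishes on the subspace $\{({\bf u},{\bf uM}):{\bf u}\in\F^\ell\}$.
This subspace therefore contains exactly $\ell+1$ columns, with
heads ${\bf e}_1,\ldots,{\bf e}_\ell,{\bf 1}$. They form a hole.

Conversely, let $Z$ be a hole of weight $j+1\ge 5$, viewed as a set
of columns. Its span $F$ has dimension $j$. The restriction $f$ of
${\bf u}\cdot{\bf y}$ to $F$ is a polynomial of degree at most two,
and its support lies in $Z$ because $\cl(Z)=Z$. A polynomial of
degree less than $j$ sums to zero over $F$. Applying this to $f$ and
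to its products with linear functions, we see that the support of
$f$ has even size and adds up to zero. If $f\ne 0$, the support is
therefore all of $Z$, by minimality. The minimum distance of the
second-order Reed-Muller code \cite{MS} then gives $j+1\ge 2^{j-2}$.
So $j=4$ and $|Z|=5$, which is odd. Hence $f=0$.

All heads in $Z$ thus lie in $\{{\bf 0},{\bf e}_1,\ldots,{\bf
e}_\ell,{\bf 1}\}$. The sum of two members of $Z$ is not a column,
since otherwise $Z$ would contain a check of weight three. So the
heads are distinct, and $\bf 0$ and $\bf 1$ do not both occur. Since
the heads add up to zero, they are exactly ${\bf e}_1,\ldots,{\bf
e}_\ell,{\bf 1}$. Write $({\bf e}_i,{\bf y}^i)$ for the member with
head ${\bf e}_i$. As $f$ vanishes there, ${\bf y}^i\in P_i$. As $f$
vanishes at the sum of two such members, $y^i_h=y^h_i$ for all $h\ne
i$. The vectors ${\bf y}^i$ are thus the rows of a symmetric matrix,
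and the claim follows from Lemma~\ref{sym}.

By Lemma~\ref{holes}, $\Hf$ has $S(x)=S^\star(x)$ if and only if
$\Phi$ is unsatisfiable. This matrix is constructed in time
$2^{O(\sqrt m)}$, and $k^2=O(m)$. A test running in time
$2^{o(k^2)}(n+r)^{O(1)}$ would therefore decide satisfiability in
time $2^{o(m)}$.
\endofproof

\section{Conclusion} \label{Conc}

We have shown that it is coNP-complete to verify that a parity-check
matrix has an optimal dead-end set enumerator or an optimal stopping
set enumerator, already for rows of weight at most four. The two
difficulties are separate. The first problem is hard on codes for
which the second is easy, and the second is hard on matrices known
to be optimal in the first sense. Unless ${\rm P}={\rm NP}$, a
matrix with the optimal stopping set enumerator cannot in general be
constructed in time polynomial in the size of the smallest one.
Under ETH, the exponent $k^2$ of the direct test has the best
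possible order. All our reductions use rows of weight four, and we
leave open the case of rows of weight at most three.

\begin{thebibliography}{99}

\bibitem{ALSZ} A. Agrawal, D. Lokshtanov, S. Saurabh, and M. Zehavi,
``Split contraction: The untold story,'' {\em ACM Trans. Comput.
Theory}, vol. 11, 2019.

\bibitem{BBM} K. B\'erczi, E. Boros, and K. Makino, ``Matroid Horn
functions,'' arXiv:2301.06642, 2023.

\bibitem{DPTRU} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson,
and R. L. Urbanke, ``Finite-length analysis of low-density
parity-check codes on the binary erasure channel,'' {\em IEEE Trans.
Inf. Theory}, vol. 48, 2002.

\bibitem{GMO} H. N. Gabow, S. N. Maheshwari, and L. J.Osterweil, ``On two problems in the generation of program test
paths,'' {\em IEEE Trans. Softw. Eng.}, vol. SE-2, 1976.

\bibitem{HS} J. Han and P. H. Siegel, ``On ML redundancy of codes,''
in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2008.

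\bibitem{HT} H. D. L. Hollmann and L. M. G. M. Tolhuizen, ``On
parity-check collections for iterative erasure decoding that correct
all correctable erasure patterns of a given size,'' {\em IEEE Trans.
Inf. Theory}, vol. 53, 2007.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which
problems have strongly exponential complexity?'' {\em J. Comput.
Syst. Sci.}, vol. 63, 2001.

\bibitem{KBEGM} L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich,
and K. Makino, ``On the complexity of some enumeration problems for
matroids,'' {\em SIAM J. Discrete Math.}, vol. 19, 2005.

\bibitem{KS} K. M. Krishnan and P. Shankar, ``Computing the stopping
distance of a Tanner graph is NP-hard,'' {\em IEEE Trans. Inf.
Theory}, vol. 53, 2007.

\bibitem{LM} S.-M. Lee and J. Mitchem, ``An upper bound for the
harmonious chromatic number of a graph,'' {\em J. Graph Theory},
vol. 11, 1987.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, {\em The Theory
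of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{MM} A. McGregor and O. Milenkovic, ``On the hardness of
approximating stopping and trapping sets,'' {\em IEEE Trans. Inf.
Theory}, vol. 56, 2010.

\bibitem{SV} M. Schwartz and A. Vardy, ``On the stopping distance
and the stopping redundancy of codes,'' {\em IEEE Trans. Inf.
Theory}, vol. 52, 2006.

\bibitem{Sz} S. Szeider, ``Finding paths in graphs avoiding
forbidden transitions,'' {\em Discrete Appl. Math.}, vol. 126, 2003.

\bibitem{US} T. Uno and H. Satoh, ``An efficient algorithm for
enumerating chordless cycles and chordless paths,'' in {\em Proc.
Discovery Science}, 2014.

\bibitem{WA} J. H. Weber and K. A. S. Abdel-Ghaffar, ``Results on
parity-check matrices with optimal stopping and/or dead-end set
enumerators,'' arXiv:cs/0607024, 2006.

\bibitem{YSBK} Y. Yakimenka, V. Skachek, I. E. Bocharova, and B. D.
Kudryashov, ``Stopping redundancy hierarchy beyond the minimum
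distance,'' arXiv:1804.06770, 2018.

\bibitem{Za} T. Zaslavsky, ``Biased graphs. II. The three
matroids,'' {\em J. Combin. Theory Ser. B}, vol. 51, 1991.

\bibitem{Z2} J. Zhu, ``Coatom enumeration in hypergraph Horn
functions: Rank-three representations of Horn model posets,''
arXiv:2608.06820, 2026.

\bibitem{Z1} J. Zhu, ``Limits of weight-bounded redundant checks for
peeling decoding of random regular LDPC codes,'' arXiv:2610.05260,
2026.

\end{thebibliography}

\end{document}
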